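# How much can aspects strengthen rational closure in DLs? One, two and three aspects

Claude

*Autonomous unpublished manuscript*

## Abstract

Gliozzi (2016) strengthens rational closure in $\mathcal{ALC}$ by giving models one preference relation for each aspect. We ask how much strength a given number of aspects can add. We consider consistent TBoxes without ABox, and count the aspects that occur as right-hand sides of typicality inclusions.

With one aspect the semantics is rational closure. With two, it splits at most one rank of rational closure, into two parts. With three, it is universal: using auxiliary concept names, every consistent preferential consequence relation over a finite Boolean language can be reproduced inside a single rank.

This jump requires a conflict between the aspects and specificity. When the natural two-valued aspect preferences are compatible with specificity, $t\ge1$ aspects split a rank into at most $2^{t-1}$ parts, and this bound is attained.

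## 1 Introduction

Rational closure (Lehmann and Magidor 1992; Giordano et al. 2015) sorts individuals into ranks according to how exceptional they are. Consider:

**SET 1: Typical birds fly. Typical birds have nice feathers. Penguins are birds. Typical penguins do not fly.**

A non-flying penguin receives the same rank whatever its feathers are like, so nothing follows about the feathers of typical penguins. Gliozzi (2016) addresses this by equipping models with a preference relation for each *aspect*, such as flying or having nice feathers. The global preference must respect both Pareto dominance among the aspects and a specificity condition. Her main theorem says that the resulting semantics retains all conclusions of rational closure. In SET 1 it also splits the rank of the non-flying penguins, preferring those with nice feathers.

**What can be done to a rank of rational closure with a given number of aspects?**

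One might expect $t$ aspects to divide a rank into at most $t$ degrees of typicality, according to whether an individual is exceptional in one aspect, in two, and so on. Two features of the semantics make this false. First, specificity is measured in the model being defined, so a distinction made in one rank is passed on to later ranks. Second, the aspect preferences are minimized subject to the existence of a global preference, so specificity can change the aspect preferences themselves.

Call an aspect *active* if it is the right-hand side of a typicality inclusion. Call a TBox *coherent* if it has a canonical enriched model in which each aspect merely separates the individuals that violate an inclusion about it from those that do not. For consistent TBoxes, the largest number of parts into which a minimal canonical model can split one rank is as follows.

| Active aspects | 1 | 2 | $t\ge3$ |
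|---|---|---|---|
| Coherent TBoxes | 1 | 2 | $2^{t-1}$ |
| All TBoxes | 1 | 2 | unbounded |

The lower bounds are attained by TBoxes whose minimal models all have the same global preference, so the distinctions are entailed. For two active aspects we determine the global preference explicitly. For three, we show that any nonempty set of linear orders on finitely many classes can be prescribed as the set of orders induced by the minimal models.

Section 2 recalls the semantics, and Section 3 reformulates specificity. Sections 4, 5 and 6 treat at most two aspects, coherent TBoxes and three aspects, respectively.

## 2 The operator T and enriched models

Throughout, $K$ is a finite TBox. It consists of strict $\mathcal{ALC}$ inclusions and of *defaults* $\mathbf T(D)\sqsubseteq A$, where $D$ and $A$ are $\mathcal{ALC}$ concepts. We call $D$ the *antecedent*. Interpretations $I$, with domain $\Delta$, are assumed to satisfy the strict inclusions. An element *violates* the default if it belongs to $(D\sqcap\neg A)^I$.

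We represent a modular preference by a *ranking* $k:\Delta\to\mathbb N$. We write $k(D)$ for the least rank of an instance of $D$, and $\mathbf T(D)$ denotes the instances of that rank. Put

$$m_k(x)=\max\{k(D): x\text{ violates a default with antecedent }D\},$$

with $m_k(x)=-1$ if $x$ violates nothing. The defaults hold under $k$ exactly when $m_k(x)<k(x)$ for all $x$. We assume that $K$ is *consistent*, that is, some interpretation carries such a ranking.

Gliozzi takes all concepts occurring in $K$ as aspects. We call those that are not active *idle*. **All results below hold for any finite number of idle aspects, including none.**

The aspect rankings $v_A$ give each element a vector $v(x)$ of natural numbers. We compare vectors coordinatewise, and write $y\prec y'$ when $y\le y'$ and $y\ne y'$. The *norm* $|y|$ is the sum of the coordinates, and $e_A$ is the unit vector of aspect $A$.

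**Definition 1 (Enriched models; Gliozzi 2016, Definitions 7 and 8).** An *enriched model* of $K$ on $I$ is a pair $(v,k)$ such that, for all $x,y\in\Delta$:

- (i) $m_k(x)<k(x)$;
- (ii) $v_A(D)<v_A(x)$ whenever $x$ violates $\mathbf T(D)\sqsubseteq A$;
- (a) $v(x)\prec v(y)$ implies $k(x)<k(y)$;
- (b) $m_k(x)<m_k(y)$ implies $k(x)<k(y)$.

Condition (a) is the Pareto condition and (b) is specificity. Queries are evaluated with the *global* ranking $k$.

**Definition 2 (Minimal canonical models; Gliozzi 2016, Definitions 10 and 11).** An enriched model $(v,k)$ of $K$ on $I$ is:

- *aspect-minimal* if no enriched model $(v',k')$ of $K$ on $I$ has $v'\le v$ pointwise and $v'\ne v$;
- *minimal* if it is aspect-minimal and no aspect-minimal $(v',k')$ on $I$ has $k'\le k$ pointwise and $k'\ne k$;
- *canonical* if every $\mathcal{ALC}$ concept that is nonempty in some enriched model of $K$ is nonempty in $I$. We then also call $I$ canonical.

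We write $K\models_{\min}F$ if $F$ holds in all minimal canonical enriched models of $K$.

This wording makes explicit our reading of Gliozzi's Definition 10: both minimizations range over enriched models of $K$, and the second chooses among the survivors of the first. Her rank functions are *gapless*, meaning that their values form an initial segment of $\mathbb N$. Allowing gaps changes no minimal model, since closing a gap lowers ranks and preserves all comparisons.

Let $V(x)$ be the set of right-hand sides of the defaults violated by $x$, and let $\chi(x)$ be its indicator vector. By (ii), every enriched model has $v\ge\chi$.

## 3 Specificity and relation with rational closure

Fix an interpretation that carries a ranking satisfying (i). For $U\subseteq\Delta$ let

$$P(U)=\{x: x\text{ violates some }\mathbf T(D)\sqsubseteq A\text{ with }D^I\subseteq U\}.$$

The operator $P$ is monotone, and $P(U)\subseteq U$. For every ranking $k$ and every $j\ge0$,

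$$P(\{k\ge j\})=\{m_k\ge j\}.\tag{1}$$

Put $R_j=P^j(\Delta)$. If $k$ satisfies (i), induction gives $R_j\subseteq\{k\ge j\}$. Hence $r(x)=\max\{j:x\in R_j\}$ is a gapless ranking with $r\le k$. Applying (1) to $r$ gives $m_r=r-1$. So $r$ takes finitely many values, satisfies (i) and (b), and is the least ranking satisfying (i). We call the sets $\{r=j\}$ the *layers*.

Using $r$ as the global ranking and as every aspect ranking gives an enriched model. Canonical interpretations are therefore the same as for ordinary ranked models, and they exist by taking disjoint unions. On a canonical interpretation, $r$ is the minimal canonical model of Giordano et al. (2015), who show that $r(D)$ is the rank of $D$ in rational closure.

A ranking $k$ *refines* $k'$ if $k'(x)<k'(y)$ implies $k(x)<k(y)$. When $k'$ is gapless, this implies $k\ge k'$. A *cut* of $k$ is a set $U$ such that $k(x)<k(y)$ whenever $x\notin U$ and $y\in U$.

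**Lemma 1.**

1. A ranking satisfies (b) if and only if $P$ maps its cuts to cuts.
2. Every ranking satisfying (b) refines $r$.
3. Every refinement of $r$ satisfies (i), and satisfies (b) for elements of different layers.

**Proof.** Condition (b) says that all sets $\{m_k\ge j\}$ are cuts. Every nonempty cut has the form $\{k\ge j\}$, and $P(\emptyset)=\emptyset$, so (1) proves part 1. Since $\Delta$ is a cut, all the $R_j$ are then cuts, which proves part 2.

Let $k$ refine $r$. A $k$-minimal instance of an antecedent is $r$-minimal, so it satisfies the default. This gives (i). Also, $r(D)<r(E)$ implies $k(D)<k(E)$. Since $m_r=r-1$, it follows that $r(x)<r(y)$ implies both $m_k(x)<m_k(y)$ and $k(x)<k(y)$. ∎

Part 2 recovers Gliozzi's Theorem 3. Our question is what happens inside the layers.

## 4 Reasoning with one or two aspects

Suppose that $K$ has at most two active aspects. Call $x$ *single* if $|V(x)|=1$ and *double* if $|V(x)|=2$. Let $\ell$ be the first layer containing a double element, with $\ell=\infty$ if there is none. Let $k^*$ be the gapless ranking obtained from $r$ by placing, in layer $\ell$ only, the single elements before the double ones.

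**Theorem 1.** *Let $K$ have at most two active aspects. On every canonical interpretation minimal models exist, and they all have global ranking $k^*$. In particular, with at most one active aspect, $\models_{\min}$ is rational closure.*

**Proof.** We use the following observation twice: an $r$-minimal instance of an antecedent belongs to the corresponding right-hand side, so it is not double.

Put $v^*(x)=2\chi(x)$ for single elements above layer $\ell$, and $v^*(x)=\chi(x)$ otherwise. We check that $(v^*,k^*)$ is an enriched model.

By the observation, antecedents of equal $r$-rank have equal $k^*$-rank. So $m_{k^*}$ is constant on layers, and Lemma 1 gives (i) and (b). An $r$-minimal instance of the antecedent of a default about $A$ has $v_A^*=0$, which gives (ii). For (a), the zero vector occurs exactly in layer 0. Every other strict comparison is between a unit vector, in a layer at most $\ell$, and a vector of norm two. The latter belongs to a double element or lies above layer $\ell$, so $k^*$ respects the comparison.

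In any enriched model, a single element above layer $\ell$ comes after a double element. By (a), it cannot have a unit vector. Hence $(v^*,k^*)$ is aspect-minimal.

Now let $(v,k)$ be any aspect-minimal model. We claim that $v=\chi$ on all layers up to $\ell$. If there is no higher layer, then $v^*=\chi$ and the claim is immediate. Otherwise, let $v'$ equal $\chi$ up to layer $\ell$ and equal $v$ above it. Define a refinement $k'$ of $r$ as follows:

- each layer below $\ell$ has one rank;
- in layer $\ell$, the single elements are ordered as in $k$ and are followed by the double elements, all tied;
- each higher layer is ordered as in $k$.

The ranks are finite, since $k$ is bounded on layer $\ell$.

Condition (ii) holds for $v'$: up to layer $\ell$ for the same reason as for $v^*$, and above it because $v'\le v$. Condition (a) holds within each of these two parts of the domain. If $x$ is in the upper part and $y$ in the lower, then $v'(x)\prec v'(y)$ would give $v(x)\prec v(y)$, although $k(y)<k(x)$. So (a) holds throughout.

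For (b), let $x,y$ lie in layer $j$, with $m_{k'}(x)<m_{k'}(y)$. Then $k'$ separates two antecedents of $r$-rank $j-1$, so $j>\ell$. By the observation, $k'$ and $k$ order the antecedents of that rank in the same way. Thus $m_k(x)<m_k(y)$, whence $k(x)<k(y)$ and $k'(x)<k'(y)$.

By Lemma 1, $(v',k')$ is an enriched model. So $v=v'$, as claimed. By (a), $k$ now refines $k^*$, and hence $k\ge k^*$. The theorem follows. ∎

The value $k^*(x)$ depends only on the defaults that $x$ violates, and all canonical interpretations realize the same concepts. With two active aspects, entailment is therefore given by one ranked model and is a rational consequence relation.

**Example 1.** Gliozzi asks whether her semantics is equivalent to lexicographic closure (Lehmann 1995). The two can give opposite answers. Let $K$ consist of $\mathbf T(D_i)\sqsubseteq A$ for $i=1,2,3$ and $\mathbf T(D_1)\sqsubseteq B$, over distinct concept names. Put

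$$E=D_1\sqcap D_2\sqcap D_3\sqcap\neg A\sqcap B,\qquad F=D_1\sqcap\neg D_2\sqcap\neg D_3\sqcap\neg A\sqcap\neg B.$$

Both lie in layer 1. Instances of $E$ are single and those of $F$ are double, so $K\models_{\min}\mathbf T(E\sqcup F)\sqsubseteq B$. Lexicographic closure counts three violations for $E$ and two for $F$, all of rank 0. It concludes $\mathbf T(E\sqcup F)\sqsubseteq\neg B$.

## 5 Reasoning with coherent aspects

**Definition 3 (Coherence).** $K$ is *coherent* if it has a canonical enriched model of the form $(\chi,k)$.

Call the *profile* of an element the set of antecedents and active aspects to which it belongs. In a model $(\chi,k)$ we may replace $k(x)$ by the least rank of an element with the same profile. This leaves $m_k$ unchanged and preserves Definition 1.

All canonical interpretations have the same finitely many profiles, so coherence does not depend on the one chosen. For coherent $K$, the aspect-minimal canonical models are exactly those with $v=\chi$. Minimal ones exist, since there are finitely many gapless rankings of the profiles, and their global rankings are constant on profiles.

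**Example 2.** If distinct defaults have distinct right-hand sides, as in SET 1, then $K$ is coherent. Order the layers in succession, sorting each lexicographically by $(m_k(x),|V(x)|)$. This is well defined because $m_k(x)$ depends only on earlier layers. Conditions (i) and (b) follow from Lemma 1, and (ii) holds as in Theorem 1. If $V(x)\subsetneq V(y)$, then $y$ violates every default that $x$ violates. So $r(x)\le r(y)$ and $m_k(x)\le m_k(y)$, which gives (a).

The following notation serves for the constructions in this section and the next.

**Definition 4 (Diagrams).** A *diagram* has finitely many concept names called *nodes*, further concept names serving as aspects, and *rules* $p\leftarrow_X S$. Here $p$ is a node, the *head*; $X$ is an aspect; and $S$ is a nonempty set of nodes, the *sources*. The dependence of heads on sources must be acyclic, and no source of an $X$-rule may head an $X$-rule.

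The TBox of the diagram states that the nodes partition the domain and that each aspect $X$ is the union of the nodes heading no $X$-rule. For each rule it contains the default

$$\mathbf T\Big(p\sqcup\bigsqcup S\Big)\sqsubseteq X.$$

We identify $S$ with its union and omit braces around a single source. The violators of this default are exactly the instances of $p$. By acyclicity, an interpretation with all nodes nonempty carries a ranking satisfying (i). So the TBox is consistent, and all nodes are nonempty in canonical interpretations.

Under (i), the antecedent of the rule has rank $k(S)$. Condition (ii) for the rule says that $v_X(a)\ge1+v_X(S)$ for every instance $a$ of $p$.

**Theorem 2.** *Let $K$ be coherent, with at most $t\ge1$ active aspects. In every minimal canonical model, the global ranking takes at most $2^{t-1}$ values on each layer. For every $t$, the bound is attained by a coherent role-free TBox whose minimal models on a canonical interpretation all have the same global ranking.*

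**Proof.** *Upper bound.* Let $(\chi,k)$ be minimal and canonical. Call $(x,y)$ *critical* if $\emptyset\ne V(x)\subsetneq V(y)$. By (a), such a pair has $k(x)<k(y)$.

Choose critical pairs $(x_1,y_1),\dots,(x_s,y_s)$ greedily, for as long as possible. At step $i$, minimize $k(y_i)$ subject to $k(x_i)\ge k(y_{i-1})$, with no constraint at the first step. The process stops because $k$ takes finitely many values. Put $G_i=\{k\ge k(y_i)\}$.

Every critical pair $(x,y)$ is separated by some $G_i$. Indeed, since the process stopped, there is a least $i$ with $k(x)<k(y_i)$. The pair was available at step $i$, so $k(y)\ge k(y_i)$.

Let $\mathcal F$ consist of the nonempty sets $P^j(\Delta)$ and $P^j(G_i)$, for $j\ge0$. By Lemma 1 these are cuts of $k$, so they form a finite chain. Define

$$k'(x)=|\{U\in\mathcal F:x\in U\}|-1.$$

Then $k'\le k$, and the nonempty cuts of $k'$ are the members of $\mathcal F$. Lemma 1 gives (b) and (i) for $k'$. Condition (a) holds because the $G_i$ separate the critical pairs, while $R_1$ separates the pairs with $V(x)=\emptyset\ne V(y)$. By minimality, $k'=k$.

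If $R_{j+1}\subsetneq U\subsetneq R_j$, then $P(U)\subseteq R_{j+1}$. So each sequence $G_i,P(G_i),P^2(G_i),\dots$ divides a given layer at most once. It follows that $k$ takes at most $s+1$ values on each layer.

It remains to show $s+1\le2^{t-1}$. Regard the sets $V(x)$ as subsets of $\{1,\dots,t\}$. Put $X_i=V(x_i)$, and obtain $Y_i$ by adding to $X_i$ one element of $V(y_i)\setminus X_i$. Put also $X_0=\emptyset$ and $Y_0=\{1\}$.

If $j>i$, then $X_j$ is not a proper subset of $Y_i$. For $i=0$ this holds because $X_j\ne\emptyset$. For $i>0$, a proper inclusion would give $k(x_j)<k(y_i)$ by (a), contrary to the choice of the pairs.

Consider the vector space over $\mathbb F_2$ whose basis is the set of subsets of $\{1,\dots,t\}$, with the linear map

$$\partial Y=\sum_{a\in Y}(Y\setminus\{a\}).$$

Since $\partial^2=0$, the rank of $\partial$ is at most $2^{t-1}$. The coefficient of $X_j$ in $\partial Y_i$ is 1 for $j=i$ and 0 for $j>i$. Thus $\partial Y_0,\dots,\partial Y_s$ are linearly independent, and $s+1\le2^{t-1}$.

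*Lower bound.* Take as nodes the binary words of length at most $t-1$, including the empty word $\varepsilon$. A word $\sigma$ of length $j\ge1$ has a *parent* $\tau$, obtained by deleting its last letter. Give it the rules

- $\sigma\leftarrow_{A_j}\tau$;
- $\sigma\leftarrow_{A_i}\varepsilon$ for each $i<j$ with $\sigma_i=1$;
- $\sigma\leftarrow_{A_t}\varepsilon$ if $\sigma_j=1$.

This is a diagram, and layer $j$ consists of the words of length $j$. Let $k$ be the gapless ranking that orders words first by length and then lexicographically. It satisfies (i) and (b), since $m_k$ equals $k(\tau)$ on $\sigma$. If $V(\sigma)\subsetneq V(\sigma')$, then either $\sigma$ is shorter, or the lengths agree and $\sigma$ is below $\sigma'$ bit by bit. So (a) holds for $(\chi,k)$. Condition (ii) holds by Definition 4. Hence the TBox is coherent.

Every model $(\chi,k')$ refines $k$, by induction on length. Words of different lengths are ordered by Lemma 1, siblings by (a), and words with different parents by (b). Thus $k$ is the only minimal global ranking, and it takes $2^{t-1}$ values on the last layer. ∎

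**Example 3.** For $t=3$, the words $00,01,10,11$ violate the sets of aspects

$$\{A_2\},\quad\{A_2,A_3\},\quad\{A_1,A_2\},\quad\{A_1,A_2,A_3\}.$$

The two middle sets are incomparable. Specificity orders them because the previous layer has already put $0$ before $1$.

## 6 Reasoning with three aspects

Without coherence, three active aspects remove the bound altogether.

**Theorem 3.** *Let $\pi_0,\dots,\pi_J$ be distinct permutations of $\{1,\dots,N\}$, where $J\ge0$ and $N\ge1$. There is a consistent role-free TBox with three active aspects, of size polynomial in $N$ and $J$, such that on every canonical interpretation:*

1. *the last layer is partitioned by nonempty concepts $z_1,\dots,z_N$;*
2. *the minimal models have exactly $J+1$ global rankings $k_0,\dots,k_J$;*
3. *$k_j$ is constant on each $z_n$, and $k_j(z_n)<k_j(z_{n'})$ if and only if $\pi_j(n)<\pi_j(n')$.*

The construction makes one aspect count. It contains nodes $w_1,w_2,\dots$ and a series of tests, which are passed only if $w_i$ has rank $i$ in that aspect. A failed test splits so many layers that the second minimization discards the model. The last layer then reads the permutations off the counter.

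### The diagram

The active aspects are $A,B,C$. A triple denotes a vector with these three coordinates and with all idle coordinates zero. Put

$$c(j,n)=2+jN+\pi_j(n),\qquad H=2+(J+1)N,\qquad M=\max(2,J,N).$$

Layer 0 is a node $o$ with no rules. The last layer has the nodes $z_n$. Every other layer has two nodes, which we call $p$ and $q$ when the layer is understood. The nodes of the preceding layer are $p^-$ and $q^-$.

| Kind of layer | Rules for $p$ | Rules for $q$ |
|---|---|---|
| start | $\leftarrow_A o$ | $\leftarrow_A o$, $\leftarrow_C o$ |
| $X$-relay, $X\in\{B,C\}$ | $\leftarrow_X p^-$ | $\leftarrow_X p^-$, $\leftarrow_X q^-$ |
| reversal | $\leftarrow_B p^-$, $\leftarrow_C o$ | $\leftarrow_B q^-$, $\leftarrow_C o$ |
| test $i$ | $\leftarrow_A p^-$, $\leftarrow_A w_{i-1}$, $\leftarrow_A w_i$, $\leftarrow_B o$ | $\leftarrow_A p^-$, $\leftarrow_A w_{i-1}$, $\leftarrow_B u$ |

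After $o$, the layers come in this order:

1. the start layer;
2. $2M$ *opening* relays, of kinds $B,C,\dots,B,C$;
3. the reversal;
4. for each $i=1,\dots,H$, test $i$ followed by $2M+1$ relays of kinds $C,B,C,\dots,B,C$;
5. the last layer.

The remaining symbols name nodes already present. We put $w_0=o$. The nodes $w_1$ and $u$ are the $p$-nodes of the first and the last opening $C$-relay, respectively. For $1\le i<H$, $w_{i+1}$ is the $p$-node of the first $B$-relay after test $i$. For $1\le j\le J$, $s_j$ is the $p$-node of the $j$-th $B$-relay after test $H$.

The rules of the last layer are

$$z_n\leftarrow_B p^-,\qquad z_n\leftarrow_B u,\qquad z_n\leftarrow_C o,$$

$$z_n\leftarrow_A w_{c(0,n)},\qquad z_n\leftarrow_A\{w_{c(j,n)},s_j\}\quad(1\le j\le J).$$

No source of an $X$-rule heads an $X$-rule. All sources of a node lie in earlier layers, and each node other than $o$ has a rule whose only source is in the preceding layer. So this is a diagram, and the listed layers are those of $r$. From now on we work on any interpretation of its strict inclusions in which all nodes are nonempty.

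Let $k$ refine $r$. Then $m_k$ is constant on the start layer, on each test and on the last layer. On the nodes $p,q$ of a relay its values are $k(p^-)$ and $\max(k(p^-),k(q^-))$. On those of the reversal they are $k(p^-)$ and $k(q^-)$. Condition (b) therefore gives:

> **Propagation.** If $k(p^-)<k(q^-)$ at a relay or at the reversal, then all instances of $p$ precede all instances of $q$.

Let $k_j$ be the gapless refinement of $r$ that is constant on nodes, puts $q$ before $p$ in the reversal, orders the $z_n$ by $\pi_j$, and splits no other layer. Thus $k_j=r$ before the reversal, and $k_j\le r+N$ everywhere.

### Admissible vectors

Given $v$, define the *base* $\beta(x)$ of a node $x$ as follows. Its $X$-coordinate is the maximum of $1+v_X(S)$ over the rules $x\leftarrow_X S$, and is 0 if there are none. A vector is *dead* at a layer if it is strictly below the vector of some element of an earlier layer. Otherwise it is *live*.

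We call $v$ *admissible* if every element has a live vector that is at least the base of its node. By (ii), (a) and Lemma 1, the vectors of every enriched model are admissible.

A layer is *settled* if each of its elements has a vector that is minimal among the live vectors at least its base. A two-node layer is *ordered* if no instance of $q$ has a vector strictly below that of an instance of $p$. We use three immediate facts.

- **(F1)** A vector whose norm is at least all norms in earlier layers is live.
- **(F2)** In a settled layer, a node with a live base has that vector on all its instances. If an element's vector $y$ exceeds its base in coordinate $Y$, then $y-e_Y$ is dead, so $|y|$ is at most some norm in an earlier layer.
- **(F3)** A settled relay is ordered, because $\beta(p)\le\beta(q)$.

**Lemma 2.** *Let $v$ be admissible and take finitely many values, and let every relay be ordered. Suppose that the reversal is ordered, or that no layer before it contains two strictly comparable vectors. Then $(v,k)$ is an enriched model for some $k$.*

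**Proof.** We choose a refinement of $r$. By admissibility and Lemma 1, only (a) and (b) within layers need checking.

In the first case, put $p$ before $q$ in each relay and in the reversal, and sort the instances of each of these nodes by norm. Sort all other layers by norm. In the second case, make two changes: give each layer before the reversal a single rank, and sort the whole reversal by norm.

In both cases (a) follows from the hypotheses, and (b) from the values of $m_k$ listed above. ∎

### The models that survive

**Lemma 3.** *Let $(v,k)$ be aspect-minimal. Then either $k\ge k_0$, or all of the following hold:*

- *every layer after the start is settled;*
- *$v$ is zero on $o$, and all vectors before the reversal have norm at most two;*
- *$v_B(u)=1$;*
- *in the reversal, $v$ equals $(0,2,1)$ on $p$ and $(0,1,1)$ on $q$.*

**Proof.** Suppose that some instance of the start node $p$ has vector $e_A$. All instances of the start node $q$ have vectors at least $e_A+e_C$, so $k(p)<k(q)$. By propagation, $k$ splits all $2M$ opening relays. Hence $k\ge r+2M$ from the reversal on, and $k\ge k_0$.

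Suppose there is no such instance. We construct $v'\le v$. Give $o$ the zero vector and the start node $q$ the vector $e_A+e_C$. Lower each instance of the start node $p$ to a vector of norm two above $e_A$.

Then treat the remaining layers in order. Lower each element to a minimal live vector at least its base, both notions being computed from $v'$. Its old vector is always a candidate, since lowering earlier vectors can only lower bases and shrink the set of dead vectors. The result is admissible and settled after the start. By (F2) its norms are bounded, so it takes finitely many values.

We show by induction that in each opening relay all $v'$-vectors have the same norm, which is one or two. At an $X$-relay, every element of the preceding layer has a positive coordinate other than $X$. Its $X$-coordinate is therefore at most one, so each base is $e_X$ or $2e_X$.

- If $e_X$ is live, all those $X$-coordinates are zero. Both bases, and hence all vectors of the relay, equal $e_X$.
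- If $e_X$ is dead, all vectors of the relay have norm at least two. By (F2), they have norm exactly two.

By (F3) and the second case of Lemma 2, $v'$ belongs to an enriched model. So $v=v'$.

The bases in the reversal are $(0,1+v_B(u),1)$ and $(0,1+v_B(q^-),1)$, where $v_B(u),v_B(q^-)\in\{0,1\}$. They are live by (F1), so they are the actual vectors.

If $v_B(u)\le v_B(q^-)$, the reversal is ordered. We could then lower all instances of the start node $p$ to $e_A$ and change nothing else. Admissibility is preserved, so the first case of Lemma 2 would contradict aspect-minimality. Hence $v_B(u)=1$ and $v_B(q^-)=0$. ∎

**Lemma 4.** *Every aspect-minimal model $(v,k)$ satisfies $k\ge k_j$ for some $j$.*

**Proof.** We may assume the second alternative of Lemma 3. By (a), $k$ puts $q$ before $p$ in the reversal, so $k\ge k_0$ outside the last layer.

Say that a test *fails* if $k(p)<k(q)$ there. Propagation then splits the following $2M+1$ relays, so $k\ge k_0$ on the last layer too. We may therefore assume that no test fails.

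For $i\ge1$, consider the downward closed set of vectors

$$U_i=\{y:|y|\le3\}\ \cup\ \{(h,g,0):g\le2,\ h+g\le i+2\}.$$

Its members have norm at most $i+2$. We prove the following by induction on $i=1,\dots,H$:

> $v_A(w_h)=h$ for all $h\le i$. The nodes $p,q$ of test $i$ have vectors $(i+1,1,0)$ and $(i,2,0)$. All vectors up to the end of the relays following that test lie in $U_i$.

*Test 1.* The bases are $(1+v_A(w_1),1,0)$ and $(1,2,0)$. Both are live, since every earlier vector has norm at most two or has $A$-coordinate zero. As the test does not fail, (a) gives $v_A(w_1)\ge1$. Instances of $w_1$ have norm at most two and a positive $C$-coordinate, so $v_A(w_1)=1$.

*Test $i+1$.* Put $d=v_A(p^-)$ and $\alpha=v_A(w_{i+1})$. Instances of $w_{i+1}$ have vectors in $U_i$ with a positive $B$-coordinate, so $\alpha\le i+1$. The bases are

$$(1+\max(i,d,\alpha),1,0)\quad\text{and}\quad(1+\max(i,d),2,0).$$

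Both are live by (F1). As the test does not fail, (a) gives $\alpha>\max(i,d)$. Thus $\alpha=i+1$ and $d\le i$, and the vectors are as claimed.

*The relays after test $i$.* Suppose that all earlier vectors lie in $U_i$, and let $y$ be a vector in an $X$-relay. Each vector in the preceding layer has a positive coordinate other than $X\in\{B,C\}$, so its $X$-coordinate is at most two. The bases therefore have norm at most three. If $y$ equals its base, we are done.

Otherwise choose a coordinate $Y$ in which $y$ exceeds its base, taking $Y=A$ whenever $y_A>0$. By (F2), $y-e_Y\prec y'$ for some $y'\in U_i$, and $|y|\le|y'|$. If $|y'|\le3$, we are done. If not, then $y'=(h,g,0)$ with $g\le2$. For $Y=A$, the vector $y$ has this form too. For $Y\ne A$, we have $y_A=0$, so $|y-e_Y|\le2$. In both cases $y\in U_i$, which completes the induction.

*The last layer.* An instance of $s_j$ with $A$-coordinate at least three has norm at least four. Its vector is therefore $(h,g,0)$ with $g\le2$. Being live, it is not strictly below $(H,2,0)$, so $h\ge H$. Consequently,

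$$v_A(s_j)\le2\quad\text{or}\quad v_A(s_j)\ge H.$$

Let $j$ be the largest index with $v_A(s_j)\ge H$, and let $j=0$ if there is none. The $A$-coordinate of the base of $z_n$ is

$$1+\max\Big(\{c(0,n)\}\cup\{\min(c(i,n),v_A(s_i)):1\le i\le J\}\Big)=1+c(j,n).$$

Here we use that $3\le c(i,n)\le H$ and that $c(i,n)$ increases with $i$. So the base is $(1+c(j,n),g,1)$, where $g\ge2$ does not depend on $n$.

This vector lies outside the downward closed set $U_H$. It is therefore live, and by (F2) it is the vector of every instance of $z_n$. By (a), $k$ refines $k_j$, so $k\ge k_j$. ∎

**Lemma 5.** *For each $j$ there is an aspect-minimal model $(v^j,k_j)$.*

**Proof.** Let $v^j$ be constant on nodes, with the following values.

| Nodes | Vector |
|---|---|
| $o$ | $(0,0,0)$ |
| both start nodes | $(1,0,1)$ |
| opening $B$-relays | $(0,1,0)$ |
| opening $C$-relays | $(1,0,1)$, except that $u$ has $(0,1,1)$ |
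| reversal | $p$: $(0,2,1)$; $q$: $(0,1,1)$ |
| test $i$ | $p$: $(i+1,1,0)$; $q$: $(i,2,0)$ |
| $C$-relays following a test | $(0,0,2)$ |
| $B$-relays following test $i<H$ | $(i+1,1,0)$ |
| $B$-relays following test $H$ | $(H+1,1,0)$ in the $j$-th, if $j\ge1$; $(0,3,0)$ in the others |
| $z_n$ | $(1+c(j,n),2,1)$ |

The first two layers meet the admissibility conditions. We check that all later layers are settled.

Every $X$-relay has both bases equal to $e_X$. At the opening $B$-relays, $e_B$ is live, since $u$ comes after all of them. The vector $e_C$ is dead after the start. The vectors chosen at the opening $C$-relays are live by (F1), and hence minimal.

The vectors $(0,0,2)$ and $(0,3,0)$ are live where they occur, because no different vector in the table has as large a $C$-coordinate or $B$-coordinate, respectively. They are minimal because $e_C$ and $(0,2,0)$ are dead there. In the relays following test $i$, the vector $(i+1,1,0)$ is live by (F1), and it is minimal because $(i,1,0)\prec(i,2,0)$. The reversal, the tests and the last layer carry their bases, which are live by the calculations in Lemmas 3 and 4.

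So $v^j$ is admissible. Within a layer, strict comparisons of vectors occur only in the reversal and in the last layer, and $k_j$ respects them. The function $m_{k_j}$ is constant on every layer, because the only split layer before the last one is followed by a test. Hence $(v^j,k_j)$ is an enriched model.

Let $(v,k)$ be an enriched model with $v\le v^j$. Then $v=v^j$ on $o$ and on the start node $q$. Each instance of the start node $p$ has vector $e_A$ or $e_A+e_C$. This choice affects neither the later bases nor the dead vectors. Since $v^j$ is settled, induction gives $v=v^j$ on all layers after the start.

If some instance of the start node $p$ had vector $e_A$, then (a) would give $k(p)<k(q)$ there. Propagation would put $p$ before $q$ in the reversal, where (a) requires the opposite. Thus $v=v^j$. ∎

**Proof of Theorem 3.** By Lemmas 4 and 5, the global rankings of the minimal models are the pointwise minimal members of $\{k_0,\dots,k_J\}$. On $z_n$ we have $k_j=r+\pi_j(n)$. Distinct permutations are pointwise incomparable, so all the $k_j$ are minimal. The diagram has $O(HM)$ nodes and rules. ∎

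Taking $J=0$ gives the unbounded entry in the table of the Introduction. Taking several permutations gives universality.

We use the representation theorem of Kraus, Lehmann and Magidor (1990) for finite Boolean languages. Every consistent preferential consequence relation $\mid\!\sim$ over such a language is given by a nonempty finite partially ordered set of states labelled by valuations. Here $D\mid\!\sim E$ means that all minimal $D$-states satisfy $E$.

**Theorem 4.** *Let $\mid\!\sim$ be a consistent preferential consequence relation on the Boolean concepts over a finite set $\Sigma$ of names. There are a consistent role-free TBox $K$, with auxiliary names and three active aspects, and a concept $Z$ describing a single layer of its rational closure, such that for all Boolean concepts $D,E$ over $\Sigma$,*

$$D\mid\!\sim E\quad\text{if and only if}\quad K\models_{\min}\mathbf T(Z\sqcap D)\sqsubseteq E.$$

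**Proof.** Let $D_1,\dots,D_N$ be the valuations that label states, written as conjunctions of literals. Each linear extension of the order on states orders these valuations by first occurrence. Let $\pi_0,\dots,\pi_J$ be the distinct resulting orders, where $\pi_j(n)$ is the position of $D_n$.

A valuation labels a minimal $D$-state exactly when it is the first valuation satisfying $D$ in one of these orders. In one direction, the first $D$-state of a linear extension is minimal. In the other, given a minimal $D$-state, begin a linear extension with its predecessors and then that state.

Take the TBox of Theorem 3, with names outside $\Sigma$. Add the strict inclusions $z_n\sqsubseteq D_n$, and put $Z=z_1\sqcup\dots\sqcup z_N$. All nodes remain nonempty in canonical interpretations, so the proof of Theorem 3 applies unchanged. Under $k_j$, the concept $\mathbf T(Z\sqcap D)$ is the $\pi_j$-first $z_n$ whose valuation satisfies $D$, and is empty if there is none. The equivalence follows. ∎

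Since some preferential relations are not rational, Rational Monotonicity can fail for $\models_{\min}$. By Theorem 1, three is the least number of active aspects for which it does.

## 7 Conclusions and Related Works

For consistent TBoxes, we have determined how far each number of active aspects can refine a rank of rational closure in Gliozzi's semantics. Two aspects add at most one distinction to the whole ranking. Under coherence, specificity accumulates distinctions up to the exact limit of $2^{t-1}$ degrees per rank. Without coherence, three aspects can reproduce any consistent preferential relation over a finite Boolean language.

The closest work is Gliozzi (2016), which proves that the semantics contains rational closure. Giordano and Gliozzi (2018) study S-enriched models, which use a different specificity condition and a different comparison of models. They take the aspects to be the right-hand sides of defaults, describe the minimal aspect preferences as two-valued, and give a sound approximation called MP-closure. In the original semantics, two-valuedness is the hypothesis we call coherence, and Theorems 2 and 3 show how much depends on it. We make no claim about the corresponding bounds for S-enriched models.

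Giordano and Gliozzi (2021) show that MP-closure is preferential but not rational. They also show that a rational extension of it is incomparable with lexicographic closure, and relate the multipreference semantics to fixed points. Example 1 is a comparison of the same kind for the original enriched models. Several minimal ranked models are known to arise when typicality may occur freely in formulas (Booth et al. 2019). In Theorem 3 they arise from ordinary inclusions $\mathbf T(D)\sqsubseteq A$.

Three ingredients of our proofs are classical. The construction of $r$ is that of rational closure and System Z (Pearl 1990). The inequality $s+1\le2^{t-1}$ is an instance, summed over set sizes, of the skew Bollobás theorem (Lovász 1977; Frankl 1982; Kalai 1984), and its proof by linear independence is standard in that subject. The passage to linear orders in Theorem 4 is a finite form of the fact that a preferential relation is the intersection of its rational extensions (Lehmann and Magidor 1992).
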